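\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{Core convergence with additive externalities:\\ a probabilistic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study transferable-utility economies in which payoffs are concave and additive across public activities. Each activity needs the consent of its controllers and weakly benefits everybody else. A deviating coalition holds probabilistic beliefs about the partition of the outsiders. If it expects them to split like the cycles of a random permutation, then the core is always non-empty. Moreover, the core shrinks to a single explicit allocation when the beneficiaries become small and the number of controllers per activity stays bounded. In the pollution game with linear damages the limit is the Chander--Tulkens allocation. No other anonymous and consistent beliefs have both properties. As a by-product, uniform beliefs give a non-empty core in all these economies, for any number of heterogeneous agents.
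\end{abstract}

\noindent{\small\emph{Keywords}: Cooperative game with externalities; core convergence; public goods; probabilistic beliefs; random partition}

\section{Introduction}

The core is useful as a theory of cooperation when it is non-empty and small. In markets for private goods it is both: as Edgeworth conjectured, it shrinks to the competitive allocations when traders become negligible (Debreu and Scarf 1963, Anderson 1978). With externalities, what a group can secure by leaving an agreement depends on how the remaining agents regroup. Both the existence and the size of the core then depend on what the group expects.

Several expectations have been studied. In the public goods core of Foley (1970) the outsiders contribute nothing. Muench (1972) showed that this core can remain large even with a continuum of agents. Conley (1994) recovered convergence when consumers are asymptotically satiated or strictly non-satiated in the public goods. In the $\gamma$ core the outsiders act as singletons. Chander and Tulkens (1997) exhibited a point of the $\gamma$ core of the pollution game with linear damages, and Helm (2001) proved non-emptiness for convex damages. In the $\delta$ core (Hart and Kurz 1983) the outsiders stay together, and free riding easily makes the core empty.

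Lekeas and Stamatopoulos (2011) replaced such point expectations by a probability distribution over the partitions of the outsiders. For the uniform distribution they proved that a symmetric linear Cournot market with at least eleven firms has a non-empty core, and they proposed environmental agreements as a further application. Later papers gave sufficient conditions on beliefs for non-emptiness in oligopolies (Lekeas and Stamatopoulos 2014), environmental economies (Stamatopoulos 2021) and partition function games (Lekeas and Stamatopoulos 2026). These results concern symmetric players, and they do not say which distribution one should use.

This is the question that motivates the present paper. Probabilistic beliefs fill the gap between a core that is too large and a core that is empty. We ask whether some fixed beliefs, chosen without reference to the economy, restore both existence and convergence. We work with transferable utility and payoffs that are concave and additive across activities. An activity is decided by one agent or by the unanimous consent of several, and it weakly benefits all others. The class contains the pollution game with linear damages, the supply of a public good by a producer, and weakest-link games. It does not contain Cournot markets or pollution games with non-linear damages.

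The answer is positive. Suppose that the outsiders are expected to split like the cycles of a uniformly random permutation. Then every economy in the class has a non-empty core (Proposition 1). All core allocations lie close to one explicit allocation, with an error proportional to the number of controllers per activity times the largest individual share of the benefits (Proposition 2). Among anonymous beliefs that are consistent across numbers of outsiders, no others give existence and convergence together (Proposition 5). A finite version of this uniqueness needs anonymity alone (Proposition 6). Along the way we show that uniform beliefs always give a non-empty core in the class (Proposition 3), and we find all anonymous beliefs that do so when each activity has one controller (Proposition 4).

The distribution that emerges is known as the Ewens distribution with parameter one, or the Chinese restaurant process. It is familiar in value theory. The value of Macho-Stadler, P\'erez-Castrillo and Wettstein (2007) is the Shapley value of the very game whose core we study; see also Casajus, Funaki and Huettner (2024). Our main tools are two classical facts about random walks, the combinatorial lemma of Spitzer (1956) and the cycle lemma (Dvoretzky and Motzkin 1947, Tak\'acs 1967).

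Section 2 sets up the model, section 3 contains the results and section 4 concludes.

\section{Model}

There is a set $N=\{1,\dots,n\}$ of agents and a finite set of activities. Activity $h$ is run at a level $y_h\in[0,1]$ and has a non-empty set of \emph{controllers}. Each controller names a level, and the lowest level named is adopted. Utility is transferable and agent $i$ receives
\[
u_i(y)=\sum_h u_{ih}(y_h).
\]
Each $u_{ih}$ is continuous and concave with $u_{ih}(0)=0$, and it is non-decreasing if $i$ is not a controller of $h$. From now on the word \emph{economy} includes these assumptions. An economy is \emph{unilateral} if every activity has one controller. Here are three examples.

\begin{itemize}
\item \emph{Pollution.} Country $j$ controls its abatement $y_j$, and $u_i=\delta_i\sum_j y_j-C_i(y_i)$, where $\delta_i>0$ is a marginal damage and $C_i$ is convex.
\item \emph{Public good.} A producer with an increasing convex cost $C$ controls the quantity. Consumers have arbitrary increasing concave benefits $V_i$.
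\item \emph{Price matching.} Firms with fixed market shares all sell at the lowest announced price. Demand is linear and costs are convex. Every firm is a controller of the price.
\end{itemize}

Suppose that the agents are split into coalitions. Let $y_{Th}$ be the largest maximizer of $\sum_{i\in T}u_{ih}$. If coalition $T$ contains a controller of $h$, then by concavity it is weakly dominant for $T$ to name $y_{Th}$. If it does not, then $y_{Th}=1$. We let coalitions use these strategies, so activity $h$ runs at the level $\min_T y_{Th}$. As the strategies are dominant, it does not matter whether a coalition learns the partition before it acts.

\emph{Beliefs} are a sequence $f=(f_m)_{m\ge1}$, where $f_m$ is the distribution that a deviating coalition assigns to the partitions of $m$ outsiders. All beliefs in this paper are \emph{anonymous}: $f_m$ is invariant under relabelling the outsiders. They are \emph{consistent} if deleting one agent from a partition drawn from $f_{m+1}$ gives a partition with distribution $f_m$. Under consistent beliefs, adding an outsider with no stake changes nothing.

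The beliefs $f^\gamma$ put all mass on the partition into singletons. The \emph{uniform beliefs} $f^u$ give each partition probability $1/B_m$, where $B_m$ is the Bell number. The \emph{cycle beliefs} $f^*$ give the partition $\pi$ probability
\[
f^*_m(\pi)=\frac{1}{m!}\prod_{T\in\pi}(|T|-1)!,
\]
which is the probability that a uniformly random permutation has the sets in $\pi$ as its cycles. They are consistent. Under $f^*_m$ the coalition of a given outsider has a size that is uniform on $\{1,\dots,m\}$, and given this coalition the other outsiders are again partitioned according to $f^*$.

To compute worths, call a pair $(h,e)$ with $0<e<1$ a \emph{unit}. Attach to it the vector $w\in\mathbb{R}^N$, where $w_i$ is the right derivative of $u_{ih}$ at $e$. We write $w(T)=\sum_{i\in T}w_i$ and $a^+=\max\{a,0\}$, and we abbreviate $\sum_h\int_0^1\cdots\,de$ to $\int$. With finitely many exceptions, a unit is supplied if and only if $w(T)\ge0$ for every coalition $T$ in the partition. For a set $R$ of agents let
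\[
q_f(R)=\Pr\{w(T)\ge0\text{ for all }T\in\pi\},
\]
where $\pi$ is a partition of $R$ drawn from $f_{|R|}$, and let $q_f(\emptyset)=1$. The dependence on $w$ is suppressed. The expected payoff of a deviating coalition $S$ is then
\begin{equation}\label{worth}
v_f(S)=\int w(S)^+\,q_f(N\setminus S).
\end{equation}
In particular $v_f(N)=\int w(N)^+$ is the maximal total payoff. The core $\Co_f$ consists of the $x\in\mathbb{R}^N$ with $x(N)=v_f(N)$ and $x(S)\ge v_f(S)$ for all $S$. The subscripts $\gamma$, $u$ and $*$ refer to the three beliefs above. Distances are measured in the norm $\|x\|=\sum_i|x_i|$.

We next say what it means for agents to be small. For a unit let
\[
G=\sum_i w_i^+,\qquad L=\sum_i(-w_i)^+,\qquad \beta=\max_i w_i^+,\qquad \kappa=|\{i:w_i<0\}|.
\]
These are the total gain, the total loss, the largest gain and the number of losers. The unit is \emph{disputed} if $G\ge L>0$, that is, if it is efficient but somebody loses from it. Let $\D$ be the set of disputed units and put
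\[
\Gamma=\int_{\D}G,\qquad \eta=\int_{\D}\kappa\beta .
\]
Thus $\Gamma$ is the gross benefit at stake. If every activity has at most $k$ controllers and nobody gets more than a fraction $\varepsilon$ of the gain from a disputed unit, then $\eta\le k\varepsilon\Gamma$.

\medskip\noindent\textbf{Definition.} Beliefs $f$ have the \emph{Edgeworth property} if, along every sequence of economies with $\Gamma=1$ and $\eta\to0$, the core $\Co_f$ is eventually non-empty and its diameter tends to zero.

\medskip The limit will be the allocation $z$ defined by
\begin{equation}\label{z}
z_i=\int\zeta_i,\qquad \zeta_i=w_i^+\Big(1-\frac{L}{G}\Big)^+,
\end{equation}
with $\zeta_i=0$ if $G=0$. Under $z$ the losers from each efficient unit are exactly compensated, and the winners pay in proportion to their gains. Note that $z(N)=v_f(N)$.

Finally we need some test cases. The \emph{simple economy} $E(c,r)$ has one activity and linear payoffs. There are $k\ge1$ controllers, who lose $c_1,\dots,c_k>0$ per unit, and $r\ge|c|=\sum_jc_j$ consumers, who gain $1$ each. Let $\psi_f(c,t)$ be the value of $q_f$ on a set made of the controllers and $t$ consumers. If $S$ consists of $s$ consumers and the set $K$ of controllers, and $J$ is the set of the other controllers, then
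\begin{equation}\label{simple}
v_f(S)=(s-c(K))^+\,\psi_f(c_J,r-s),
\end{equation}
where $c_J=(c_j)_{j\in J}$ and the last factor is $1$ if $J=\emptyset$. Adding the constraints of the one-agent coalitions shows that the core of $E(c,r)$ can be non-empty only if
\begin{equation}\label{nec}
\psi_f(c,r-1)\le 1-\frac{|c|}{r}.
\end{equation}

\section{Properties of the game}

We begin with the two classical lemmas, which hold for any real vector $w$. Their proofs are short and we include them.

\begin{lemma}[Spitzer 1956]\label{spitzer}
The number $q_*(R)$ is the probability that all partial sums of $w$ are non-negative along a uniformly random ordering of $R$.
\end{lemma}

\begin{proof}
Adding small generic positive amounts to the $w_i$ does not change which subsets have a non-negative sum. So we may assume that distinct non-empty subsets have distinct averages.

Draw an ordering as the polygonal path of its partial sums. The greatest convex minorant of the path cuts the ordering into segments with increasing averages, and inside each segment the path lies strictly above its chord. Reading each segment as a cycle gives a permutation. Conversely, every cycle has exactly one rotation whose path lies strictly above its chord, namely the one that starts just after the minimum of the centered partial sums. Listing these rotations by increasing average inverts the construction, which is therefore a bijection. The path is non-negative if and only if the smallest average is non-negative, that is, if and only if every cycle has a non-negative sum.
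\end{proof}

Seat a non-empty set $R$ around a circle. For $i\in R$, form the $|R|$ partial sums that start with $w_i$ and proceed clockwise. Let $d_i(R)$ be the positive part of the smallest of them.

\begin{lemma}[Cycle lemma]\label{cycle}
For every seating, $\sum_{i\in R}d_i(R)=w(R)^+$.
\end{lemma}

\begin{proof}
The last partial sum is always $w(R)$, so all terms vanish if $w(R)<0$. Let $w(R)\ge0$. Number the agents $1,2,\dots$ clockwise and periodically, and put $s_t=w_1+\dots+w_t$ and $M_t=\min_{t'\ge t}s_{t'}$. The minimum is attained within one period. Hence
\[
d_t(R)=(M_t-s_{t-1})^+=M_t-\min\{s_{t-1},M_t\}=M_t-M_{t-1}.
\]
The sum over one period is $M_{|R|}-M_0=w(R)$.
\end{proof}

These lemmas lead to an explicit core allocation. Seat $N$ uniformly at random and define
\[
x_i^*=\int\E\,d_i(N).
\]

\begin{proposition}\label{exist}
In every economy $x^*\in\Co_*$. In particular, the core under cycle beliefs is non-empty.
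\end{proposition}

\begin{proof}
Lemma \ref{cycle} gives $x^*(N)=v_*(N)$. Fix a vector $w$, a coalition $S$ and $i\in S$. The seating of $N$ induces a seating of $S$. Going clockwise from $i$ we meet $N\setminus\{i\}$ in a uniformly random order. The orders induced on $S\setminus\{i\}$ and on $N\setminus S$ are thus uniform and independent.

Let $A_i$ be the event that all partial sums along the second of these orders are non-negative. By Lemma \ref{spitzer} it has probability $q_*(N\setminus S)$. It is independent of $d_i(S)$, which depends only on the first order.

Every partial sum of $N$ that starts at $i$ equals a partial sum of $S$ that starts at $i$ plus a possibly empty partial sum of the outsiders. So $d_i(N)\ge d_i(S)$ on $A_i$, and $d_i(N)\ge0$ always. Hence $\E\,d_i(N)\ge q_*(N\setminus S)\,\E\,d_i(S)$. Summing over $i\in S$ and applying Lemma \ref{cycle} to $S$, we get
\begin{equation}\label{key}
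\sum_{i\in S}\E\,d_i(N)\ge w(S)^+\,q_*(N\setminus S).
\end{equation}
Integration over the units gives $x^*(S)\ge v_*(S)$.
\end{proof}

We now show that there is almost no room around $x^*$. Let $a_i=w_i^+q_*(N\setminus\{i\})$ be what agent $i$ expects from a unit when he deviates alone, so that $v_*(\{i\})=\int a_i$.

\begin{lemma}\label{tight}
For every disputed unit,
\begin{itemize}
\item[(a)] $\sum_i a_i\ge w(N)-\kappa\beta$;
\item[(b)] $a_i\le w_i^+\big(1-\frac{L}{G+\beta}\big)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a seating. Call $i$ \emph{clear} if $w_i>0$ and all partial sums of the $n-1$ agents who follow $i$ are non-negative. A clear agent has $d_i(N)=w_i$. By Lemma \ref{spitzer} the expected total of $d_i(N)$ over the clear agents is $\sum_ia_i$. Since $d_i(N)\le\beta$, by Lemma \ref{cycle} it suffices to show that at most $\kappa$ agents have $d_i(N)>0$ without being clear.

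Such an agent $i$ has $w_i>0$, so the partial sums of his followers turn negative at some first agent $j(i)$, who is a loser. Suppose that $j(i)=j(i')=j$ for two such agents, with $i'$ lying between $i$ and $j$. The agents strictly between $i$ and $i'$ have a non-negative sum, by the choice of $j(i)$. The agents from $i'$ to $j$ inclusive have a sum of at least $d_{i'}(N)>0$. So the partial sum of the followers of $i$ is positive at $j$, a contradiction. Thus $i\mapsto j(i)$ is injective.

(b) Let $w_i>0$. Adding $i$ to a partition cannot create a negative coalition, so consistency gives $q_*(N\setminus\{i\})\le q_*(N)$. Introduce a new agent $0$ with $w_0=\beta$ and let $N'=N\cup\{0\}$. If $w_l>0$, the set $N'\setminus\{l\}$ is either $N$ or a copy of $N$ with one coordinate raised to $\beta$. Hence $q_*(N'\setminus\{l\})\ge q_*(N)$. Apply (\ref{key}) to the singletons of $N'$ and use Lemma \ref{cycle}:
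\[
(G+\beta)\,q_*(N)\le\sum_{l\in N'}w_l^+\,q_*(N'\setminus\{l\})\le G+\beta-L .
\]
This gives (b).
\end{proof}

The next result is the convergence theorem. Like that of Anderson (1978), it is a bound for each finite economy and needs no replication.

\begin{proposition}\label{limit}
In every economy, every $x\in\Co_*$ satisfies $\|x-z\|\le4\eta$. Hence the cycle beliefs have the Edgeworth property.
\end{proposition}

\begin{proof}
If a unit has no losers, then $a_i=\zeta_i=w_i$. If $w(N)<0$, then $a_i=\zeta_i=0$. For a disputed unit, Lemma \ref{tight}(b) gives
\[
\sum_i(a_i-\zeta_i)^+\le G\Big(\frac LG-\frac{L}{G+\beta}\Big)=\frac{L\beta}{G+\beta}\le\beta .
\]
Since $\sum_i\zeta_i=w(N)$, Lemma \ref{tight}(a) now gives
\[
\sum_i(\zeta_i-a_i)^+=\sum_i(\zeta_i-a_i)+\sum_i(a_i-\zeta_i)^+\le\kappa\beta+\beta\le2\kappa\beta .
\]
A core allocation has $x(N)=z(N)$ and $x_i\ge\int a_i$. Therefore
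\[
\|x-z\|=2\sum_i(z_i-x_i)^+\le2\int\sum_i(\zeta_i-a_i)^+\le4\eta .
\]
The last claim follows from this bound and Proposition \ref{exist}.
\end{proof}

To see the mechanism, take one controller who loses $c<1$, and many small consumers whose gains add up to $1$. A consumer who leaves enjoys the unit for free if the controller's new coalition holds at least a fraction $c$ of the consumers. Under cycle beliefs this fraction is nearly uniform, so the event has probability close to $1-c$. The claims of all free riders thus add up to about $1-c$, which is the whole surplus. Proposition \ref{exist} says that these claims can nevertheless be met together with those of all larger coalitions.

The limit has a familiar form in the first two examples. In the public good example let $y(t)$ be the largest maximizer of $t\sum_lV_l-C$. By Fubini's theorem (\ref{z}) becomes $z_i=\int_0^1V_i(y(t))\,dt$ for each consumer. This is the diagonal formula of Aumann and Shapley (1974) for the game in which a group of consumers buys the good at cost.

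In the pollution example let $\delta=\sum_i\delta_i$. Let $\bar y$ be the abatement profile when all countries act alone and $\hat y$ the profile chosen by $N$. The surplus from the extra abatement of country $j$ is $\Delta_j=\delta(\hat y_j-\bar y_j)-C_j(\hat y_j)+C_j(\bar y_j)$. The transfers of Chander and Tulkens (1997) give country $i$ the payoff
\[
z_i^{CT}=u_i(\bar y)+\frac{\delta_i}{\delta}\sum_j\Delta_j .
\]

\begin{corollary}
In the pollution game with linear damages and $n\ge2$, let $\varepsilon=\max_i\delta_i/\delta$. Then $\Co_*\neq\emptyset$, and every $x\in\Co_*$ satisfies
\[
\|x-z^{CT}\|\le 6\varepsilon\cdot\delta\sum_j(\hat y_j-\bar y_j).
\]
\end{corollary}

\begin{proof}
Apart from the end points, the disputed units of activity $j$ are those with $\bar y_j<e<\hat y_j$. On them $\kappa=1$ and $\beta\le\varepsilon\delta$, so $\eta\le\varepsilon\delta\sum_j(\hat y_j-\bar y_j)$. Also
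\[
z_i=u_i(\bar y)+\sum_{j\ne i}\frac{\delta_i}{\delta-\delta_j}\,\Delta_j .
\]
The two ways of sharing $\Delta_j$ differ in norm by $2\Delta_j\delta_j/\delta$, and $0\le\Delta_j\le\delta(\hat y_j-\bar y_j)$. Now use Propositions \ref{exist} and \ref{limit} and the triangle inequality.
\end{proof}

The second factor in the bound is the damage that the agreement avoids. So when every country bears a small share of the damage, all stable agreements are close, on this scale, to the one proposed by Chander and Tulkens.

\subsection{Relation with the uniform core and the $\gamma$ core}

Merging coalitions with non-negative sums gives a coalition with a non-negative sum. By (\ref{worth}), beliefs that predict finer partitions therefore give lower worths. The next lemma compares uniform and cycle beliefs in this sense. Its proof stops a Markov chain so as to obtain a prescribed distribution, in the spirit of Rost (1971).

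\begin{lemma}\label{coupling}
For every $m$ one can draw $\pi$ from $f^u_m$ and $\pi^*$ from $f^*_m$ jointly, in such a way that $\pi$ always refines $\pi^*$.
\end{lemma}

\begin{proof}
We use induction on $m$, the cases $m\le1$ being trivial. Draw $\pi$ and reveal its coalitions one at a time: first that of agent $1$, and then each time that of a uniformly chosen unrevealed agent. Given what has been revealed, the partition of the rest is uniform. So the number of unrevealed agents is a Markov chain. It starts at $m$ and moves from $a$ to $b<a$ with probability $P(a,b)=\binom{a-1}{b}B_b/B_a$.

For $l\le b\le a-1$ we have $\binom{a-1}{l}\le\binom{a-1}{b}\binom{b}{l}$. Also $\sum_{l\le b}\binom bl B_l=B_{b+1}\le(b+1)B_b$. Hence
\begin{equation}\label{hazard}
\sum_{l\le b}P(a,l)\le(b+1)P(a,b).
\end{equation}

We claim that, using independent coins, the chain can be stopped at each of the states $m-1,\dots,0$ with probability $1/m$. Suppose that this has been arranged for the states in this list that exceed $b$. With the remaining probability $(b+1)/m$ the chain, not yet stopped, jumps from a state above $b$ into $\{0,\dots,b\}$. By (\ref{hazard}) such a jump lands on $b$ with conditional probability at least $1/(b+1)$. So the unstopped chain visits $b$ with probability at least $1/m$, and a suitable coin stops it there with probability exactly $1/m$. This proves the claim.

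Let $U$ be the union of the coalitions revealed when we stop. It contains agent $1$, its size is uniform on $\{1,\dots,m\}$, and its distribution is symmetric in the other agents. So $U$ is distributed as the coalition of agent $1$ under $f^*_m$. Given $U$, the restriction of $\pi$ to the complement of $U$ is uniform. Coarsen this restriction by the induction hypothesis and add $U$ as one coalition. The result has distribution $f^*_m$.
\end{proof}

\begin{proposition}\label{uniform}
In every economy $\emptyset\neq\Co_*\subseteq\Co_u\subseteq\Co_\gamma$. Neither $f^u$ nor $f^\gamma$ has the Edgeworth property.
\end{proposition}

\begin{proof}
Lemma \ref{coupling} gives $q_\gamma\le q_u\le q_*$. The first claim follows from (\ref{worth}) and Proposition \ref{exist}.

For the second, take $E(r/2,r)$ with one controller. Consider $s\ge1$ deviating consumers, who face $m=r-s+1$ outsiders. They get nothing unless the controller is joined by at least $r/2$ consumers, which requires $m>r/2$. Under $f^u$ a given consumer joins him with probability $B_{m-1}/B_m$. By Markov's inequality the deviators expect at most $2B_{m-1}/B_m$ each. This ratio tends to zero, so for large $r$ they expect at most $1/4$ each.

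Hence, for any $p\in[1/4,1/2]$, giving $p$ to each consumer and $r(1/2-p)$ to the controller satisfies these coalitions. A coalition of the controller and $s$ consumers receives $r/2-p(r-s)\ge s/2\ge(s-r/2)^+$. So all these allocations lie in $\Co_u$. After dividing payoffs by $r$ we have $\Gamma=1$ and $\eta=1/r$, while the diameters of $\Co_u$ and $\Co_\gamma$ are at least $1/2$.
\end{proof}

Thus in our economies uniform beliefs need neither symmetry nor a lower bound on $n$ for the core to be non-empty. They predict coalitions that are too small to pin the allocation down; see Table 1 in the Appendix. For unilateral economies we can describe all beliefs that guarantee existence.

\begin{proposition}\label{unilateral}
Let $Z_m$ be the size of the coalition of a given outsider under $f_m$. Then $\Co_f\ne\emptyset$ in every unilateral economy if and only if
\begin{equation}\label{size}
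\Pr\{Z_m>t\}\le1-\frac tm\qquad\text{for all integers }1\le t<m .
\end{equation}
In that case $\Co_*\subseteq\Co_f$ in every unilateral economy. The two cores coincide there if (\ref{size}) always holds with equality.
\end{proposition}

\begin{proof}
With one controller of cost $t$ we have $\psi_f(t,m-1)=\Pr\{Z_m>t\}$. So (\ref{size}) is condition (\ref{nec}) for $E(t,m)$, and it is necessary.

Conversely, in a unilateral economy only the controller $j$ can lose from a unit. If $j\notin R$, then $q_f(R)=1$. Otherwise $q_f(R)=\E\,\varphi(Z_{|R|})$, where $\varphi(t)$ is the probability that $j$ and $t-1$ randomly chosen other members of $R$ have a non-negative sum. The function $\varphi$ is non-decreasing, and under $f^*$ equality holds in (\ref{size}). So (\ref{size}) implies $v_f\le v_*$, and equality in (\ref{size}) implies $v_f=v_*$. Now apply Proposition \ref{exist}.
\end{proof}

\subsection{Uniqueness of the beliefs}

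We now prove the converse of Proposition \ref{limit}. We use the representation theorem of Kingman (1978); see also Pitman (2006, chapter 2). It says that anonymous consistent beliefs arise as follows. First draw random frequencies $P_1\ge P_2\ge\dots\ge0$ with sum at most $1$. Then let each of the agents $1,2,\dots$ independently join coalition $l$ with probability $P_l$, and stay alone with the remaining probability. The partition induced on $\{1,\dots,m\}$ has distribution $f_m$.

\begin{proposition}\label{unique}
The cycle beliefs are the only anonymous and consistent beliefs with the Edgeworth property.
\end{proposition}

\begin{proof}
Let $f$ be such beliefs. For a coalition $T$ of the partition induced on $\{1,\dots,k\}$, let $X_T$ be its frequency, which is $0$ for an agent who stays alone. For $c\in(0,\infty)^k$ put
\[
\Phi(c)=\Pr\{X_T\ge c(T)\text{ for all such }T\}.
\]
The fraction of $t$ further agents who join $T$ tends to $X_T$ almost surely. Hence, if $t\to\infty$ and $c^t/t\to c$, Fatou's lemma gives
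\begin{equation}\label{lln}
\Phi(\tau c)\le\liminf\psi_f(c^t,t)\le\limsup\psi_f(c^t,t)\le\Phi(c)\qquad\text{for all }\tau>1 .
\end{equation}
For $|c|<1$ let $E_r$ be the economy $E(rc,r)$ with payoffs divided by $r$. It has $\Gamma=1$ and $\eta=k/r$.

\medskip\noindent\emph{Step 1: $\Phi(c)\le(1-|c|)^+$.} For $|c|<1$ the core of $E_r$ is eventually non-empty. So (\ref{nec}) and (\ref{lln}) give $\Phi(\tau c)\le1-|c|$ for all $\tau>1$. For an arbitrary $c$, apply this to $c/\tau$ and let $\tau$ decrease to $\max\{1,|c|\}$.

\medskip\noindent\emph{Step 2: equality holds.} Suppose that $\Phi(c)<\rho$, where $\rho=1-|c|>0$. Describe a coalition $S$ of $E_r$ as in (\ref{simple}), and put $\sigma=s/r$. We claim that there is $\varepsilon>0$ such that, for all large $r$ and all $S$,
\begin{equation}\label{slack}
v_f(S)\le\rho\sigma-\varepsilon\min\{\sigma,1-\sigma\}.
\end{equation}
Any $\varepsilon\le\rho$ works for coalitions with $v_f(S)=0$, so let $v_f(S)>0$. If $J=\emptyset$, then $v_f(S)=\sigma-|c|=\rho\sigma-|c|(1-\sigma)$, which suffices. If $K=\emptyset$, consistency gives $v_f(S)\le\sigma\psi_f(rc,r)$. This suffices too, since $\limsup\psi_f(rc,r)\le\Phi(c)<\rho$.

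Now let $K$ and $J$ be non-empty. Then $v_f(S)>0$ forces $c(K)\le\sigma\le1-c(J)$. If no $\varepsilon$ worked, there would be a sequence of such coalitions with $r\to\infty$, with $K$ fixed, with $s/r$ tending to some $\sigma$ in this interval, and with $\liminf v_f(S)\ge\rho\sigma$. But (\ref{lln}) and Step 1 give
\[
\limsup v_f(S)\le\sigma pp',\qquad\text{where } p=1-\frac{c(K)}{\sigma},\quad p'=1-\frac{c(J)}{1-\sigma}.
\]
Both $p$ and $p'$ lie in $[0,1)$, and $\sigma p+(1-\sigma)p'=\rho>0$. So $pp'<\rho$, a contradiction. This proves (\ref{slack}).

Let $r$ be large and even. Give $(\rho+\varepsilon)/r$ to each consumer in one half, $(\rho-\varepsilon)/r$ to each in the other half, and nothing to the controllers. By (\ref{slack}) this is a core allocation, and so is the one with the halves exchanged. Their distance is $2\varepsilon$, contrary to the Edgeworth property. Thus $\Phi(c)=(1-|c|)^+$ for all $k$ and $c$.

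\medskip\noindent\emph{Step 3: this identity determines $f$.} For $k=1$ it says that the frequency of the coalition of agent $1$ is uniform on $[0,1]$. In particular it is positive almost surely. Let $\mu_l$ be the distribution of the frequencies of agents $1,\dots,l$, restricted to the event that they lie in different coalitions. It is a finite measure on $(0,1]^l$. Given the frequencies, a further agent joins a coalition of frequency $\xi$ with probability $\xi$. Summing over the partitions $\{T_1,\dots,T_l\}$ of $\{1,\dots,k\}$, we get
\[
\Phi(c)=\sum_{\{T_1,\dots,T_l\}}\ \int_{(0,1]^l}\ \prod_{a=1}^l\mathbf 1\{\xi_a\ge c(T_a)\}\,\xi_a^{|T_a|-1}\ \mu_l(d\xi).
\]
The term with $l=k$ is $\mu_k\{\xi:\xi\ge c\}$, and the other terms involve only $\mu_1,\dots,\mu_{k-1}$. By induction $\Phi$ determines every $\mu_k$. It therefore determines $f_k(\{T_1,\dots,T_l\})$, which is the integral of $\prod_a\xi_a^{|T_a|-1}$ against $\mu_l$.

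So at most one system of anonymous consistent beliefs has the Edgeworth property. By Proposition \ref{limit}, $f^*$ has it.
\end{proof}

\noindent\textbf{Remark 1.} For $k=1$, Steps 1 and 2 use unilateral economies only. A uniform frequency makes every $Z_m$ uniform. Together with Propositions \ref{limit} and \ref{unilateral}, this shows that consistent beliefs have the Edgeworth property on unilateral economies if and only if every $Z_m$ is uniform. The same condition characterizes the random partitions that generate the potential of the Shapley value (Casajus, Funaki and Huettner 2024, Proposition 4).

As an illustration, the Ewens beliefs with parameter $\theta>0$ give $\pi$ a probability proportional to $\theta^{|\pi|}f_m^*(\pi)$. They are consistent, and for $k=1$ and $0<c<1$ they have $\Phi(c)=(1-c)^\theta$ (Pitman 2006, chapter 3). So the core of $E_r$ is eventually empty if $\theta<1$, shrinks to a point if $\theta=1$, and stays large if $\theta>1$.

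\medskip Consistency excludes some natural beliefs, the uniform ones among them. The last result does without it.

\begin{proposition}\label{finite}
Anonymous beliefs $f$ give a one-point core in every simple economy with integer costs if and only if $f=f^*$. The point is then $z$.
\end{proposition}

\begin{proof}
With integer costs, $d_i(N)$ equals $1$ if $i$ is clear and $0$ otherwise. So $x_i^*=v_*(\{i\})$ for all $i$, and $\Co_*=\{x^*\}$. By symmetry $x^*=z$, which gives $1-|c|/r$ to each consumer and $0$ to each controller. In particular $f^*$ satisfies (\ref{nec}) with equality.

Conversely, let $f$ give a one-point core in all these economies. Then (\ref{nec}) holds in each of them. Suppose that it is strict in some $E(c,r)$, so that $r>|c|\ge1$. We show that $v_f(S)<z(S)$ whenever $1\le s\le r-1$.

Put $A=s-c(K)$ and $D=r-s-c(J)$, so that $z(S)=s(A+D)/r>0$. We may assume that $A\ge1$ and $D\ge0$, since otherwise $v_f(S)=0$. By (\ref{simple}), and by (\ref{nec}) for $E(c_J,r-s+1)$ if $J\neq\emptyset$, we have $v_f(S)\le A(D+1)/(r-s+1)$. Hence
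\[
\frac{v_f(S)}{z(S)}\le\frac{g(A,D)}{g(s,r-s)},\qquad\text{where } g(A,D)=\frac{A(D+1)}{A+D}.
\]
On $A\ge1$, $D\ge0$ the function $g$ is non-decreasing in both arguments. It is strictly increasing in $A$ if $D>0$, and in $D$ if $A>1$. So the ratio is below $1$ if $K\ne\emptyset$, and also if $K=\emptyset$ and $s\ge2$. The remaining case is a single consumer, for whom the inequality is strict by assumption.

Proper coalitions with $s=0$ or $s=r$ have worth zero. So $z$ is in the core, and it stays there after a small transfer between two consumers. This is a contradiction. Thus (\ref{nec}) is always an equality, and $\psi_f(c,t)=\psi_*(c,t)$ for all integer $c$ and $t\ge|c|$.

It remains to see that these numbers determine $f_m$. Let $\lambda$ be a partition of the integer $m$ whose parts larger than $1$ are $c_1+1,\dots,c_k+1$. Consider the event that every coalition $T$ of a partition of $\{1,\dots,m\}$ satisfies
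\[
|T|\ge\sum_{j\in T,\ j\le k}(c_j+1).
\]
Its probability is $\psi_f(c,m-k)$, or $1$ if $k=0$. Since $m-k\ge|c|$, it is the same under $f$ and $f^*$. It also equals $\sum_\nu Q(\lambda,\nu)p_\nu$. Here $p_\nu$ is the probability that the coalition sizes form the integer partition $\nu$, and $Q(\lambda,\nu)$ is the conditional probability of the event, which by anonymity does not depend on $f$. Now $Q(\lambda,\lambda)>0$, while $Q(\lambda,\nu)=0$ unless $\nu$ arises by merging parts of $\lambda$. So $Q$ is triangular in a suitable order and invertible. The $p_\nu$ are thus the same under $f$ and $f^*$, and anonymity gives $f_m=f_m^*$.
\end{proof}

We end with two remarks on the limits of these results.

\medskip\noindent\textbf{Remark 2.} The constant $4$ in Proposition \ref{limit} cannot be replaced by one below $2$. Take $E(t-\varepsilon,r)$ with one controller, where $1\le t\le r$ is an integer and $0<\varepsilon<1$. Here $\eta=1$. Compared with $E(t,r)$, coalitions without the controller have the same worth, and those with him gain at most $\varepsilon$. So giving $\varepsilon$ to the controller and $1-t/r$ to each consumer is an allocation in $\Co_*$. Its distance from $z$ is $2\varepsilon$.

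\medskip\noindent\textbf{Remark 3.} Additivity cannot be dropped from the existence results. Let $n\ge3$ and $u_i=\min\{1,\sum_jy_j\}-\frac74y_i$, where agent $i$ chooses $y_i\in[0,1]$. A singleton contributes nothing. If some coalition has two or more members, total contributions reach $1$ in every pure equilibrium. Under $f^*$ and under $f^u$ the $n-1$ outsiders are all singletons with probability at most $1/(n-1)$. So a lone deviator expects at least $1-1/(n-1)$. This exceeds the efficient payoff per agent, $1-7/(4n)$, and both cores are empty.

\section{Conclusions}

In economies with concave additive payoffs and beneficial externalities, the requirement that the core be non-empty and shrink to a point determines a unique system of anonymous and consistent beliefs. Under these beliefs the outsiders split like the cycles of a random permutation. The limit allocation compensates the losers from each unit and charges the winners in proportion to their gains. With linear pollution damages it agrees in the limit with the Chander--Tulkens rule. Thus the distribution that the axiomatic theory of values had arrived at is also selected by the core. Uniform beliefs are more pessimistic, so they too always support full cooperation in these economies, but they may leave the division of the surplus open.

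Some questions remain. Proposition \ref{unilateral} describes the beliefs that guarantee existence only for unilateral economies, and we have no such description when activities have several controllers. Remark 3 shows that cycle beliefs can fail when contributions are substitutes. It would be interesting to know which beliefs take their place under convex damages, and how much of Proposition \ref{exist} survives when different activities are complements.

\section*{References}
\begin{enumerate}
\item Anderson, R. M. (1978). An elementary core equivalence theorem. Econometrica 46, 1483--1487.
\item Aumann, R. J. and L. S. Shapley (1974). Values of Non-Atomic Games. Princeton University Press, Princeton.
\item Casajus, A., Y. Funaki and F. Huettner (2024). Random partitions, potential, value, and externalities. arXiv:2402.00394.
\item Chander, P. and H. Tulkens (1997). The core of an economy with multilateral environmental externalities. International Journal of Game Theory 26, 379--401.
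\item Conley, J. P. (1994). Convergence theorems on the core of a public goods economy: sufficient conditions. Journal of Economic Theory 62, 161--185.
\item Debreu, G. and H. Scarf (1963). A limit theorem on the core of an economy. International Economic Review 4, 235--246.
\item Dvoretzky, A. and T. Motzkin (1947). A problem of arrangements. Duke Mathematical Journal 14, 305--313.
\item Foley, D. K. (1970). Lindahl's solution and the core of an economy with public goods. Econometrica 38, 66--72.
\item Hart, S. and M. Kurz (1983). Endogenous formation of coalitions. Econometrica 51, 1047--1064.
\item Helm, C. (2001). On the existence of a cooperative solution for a coalitional game with externalities. International Journal of Game Theory 30, 141--146.
\item Kingman, J. F. C. (1978). The representation of partition structures. Journal of the London Mathematical Society (2) 18, 374--380.
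\item Lekeas, P. and G. Stamatopoulos (2011). Cooperative oligopoly games: a probabilistic approach. arXiv:1107.3197.
\item Lekeas, P. and G. Stamatopoulos (2014). Cooperative oligopoly games with boundedly rational firms. Annals of Operations Research 223, 255--272.
\item Lekeas, P. and G. Stamatopoulos (2026). Partition function form games with probabilistic beliefs. arXiv:2605.01521.
\item Macho-Stadler, I., D. P\'erez-Castrillo and D. Wettstein (2007). Sharing the surplus: an extension of the Shapley value for environments with externalities. Journal of Economic Theory 135, 339--356.
\item Muench, T. J. (1972). The core and the Lindahl equilibrium of an economy with a public good: an example. Journal of Economic Theory 4, 241--255.
\item Pitman, J. (2006). Combinatorial Stochastic Processes. Lecture Notes in Mathematics 1875, Springer, Berlin.
\item Rost, H. (1971). The stopping distributions of a Markov process. Inventiones Mathematicae 14, 1--16.
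\item Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. Transactions of the American Mathematical Society 82, 323--339.
\item Stamatopoulos, G. (2021). On the core of economies with multilateral environmental externalities. Journal of Public Economic Theory 23, 158--171.
\item Tak\'acs, L. (1967). Combinatorial Methods in the Theory of Stochastic Processes. Wiley, New York.
\end{enumerate}

\section*{Appendix}

Table 1 is an illustration and is not used in the proofs. It lists the worth $\Pr\{Z_r>r/2\}$ of a single consumer in $E(r/2,r)$ with one controller, where the surplus per consumer is $1/2$. For uniform beliefs this worth is $\sum_{t>r/2}\binom{r-1}{t-1}B_{r-t}/B_r$. For Ewens beliefs it is $\prod_{l=1}^{r/2}(r-l)/(r-l+\theta)$.

\begin{table}[h]
\centering
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & uniform & $\theta=2$ & $\theta=1$ (cycle) & $\theta=1/2$\\
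\hline
2 & 0.5000 & 0.3333 & 0.5 & 0.6667\\
4 & 0.2667 & 0.3000 & 0.5 & 0.6857\\
6 & 0.1281 & 0.2857 & 0.5 & 0.6926\\
8 & 0.0543 & 0.2778 & 0.5 & 0.6962\\
10 & 0.0206 & 0.2727 & 0.5 & 0.6983\\
$\infty$ & 0 & 0.2500 & 0.5 & 0.7071\\
\hline
\end{tabular}
\caption{worth of a single consumer in $E(r/2,r)$ under four beliefs.}
\end{table}

\end{document}
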